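# Nearest-Neighbour Kullback-Leibler Divergence Estimation in Infinite Dimensions: The Exact Bias for Gaussian-Type Laws

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the fixed-k nearest-neighbour estimator of the KL divergence in an infinite-dimensional Hilbert space, where the dimension in its formula must be replaced by a sequence. We assume comparable sample sizes and laws with bounded continuous log-densities relative to equivalent Gaussian measures. For every covariance spectrum we identify the right sequence; for Brownian motion it is asymptotic to 2 log n. With this sequence, the error is almost surely half the difference of the effective dimensions of the two Gaussian covariances, plus o(1). The estimator is therefore consistent when the covariances differ by a relative trace-class perturbation, and its symmetrised version is consistent on the whole class. The one-sided error is always o(√log n), and for polynomial spectra this bound cannot be improved. For such spectra and equal sample sizes, there are Gaussian pairs of arbitrarily small divergence for which no positive choice of the dimension, even a data-dependent one, is consistent. Two Matérn fields of different range give consistency on an interval, an explicit wrong limit in the plane and an infinite limit in three dimensions.**

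## I. Introduction

The Kullback-Leibler divergence between probability measures $P\ll Q$ is

$$D(P||Q)=\int\log\frac{dP}{dQ}\,dP. \tag{1}$$

Given independent i.i.d. samples $X_1,\dots,X_n$ from $P$ and $Y_1,\dots,Y_m$ from $Q$, it is commonly estimated by

$$\widehat D_k^{\delta}(P||Q)=\frac{\delta}{n}\sum_{i=1}^n\log\frac{s_k(X_i)}{r_k(X_i)}+\log\frac m{n-1}. \tag{2}$$

Here $r_k(X_i)$ and $s_k(X_i)$ are the distances from $X_i$ to its $k$th nearest neighbour among the other $X$'s and among the $Y$'s, and $\delta$ is the dimension of the space [12], [15], [20].

Since (2) uses only distances, Pérez-Cruz [15, Section III-A] proposed computing it in the feature space of a kernel, with $\delta=n+m-1$ when that space is infinite-dimensional. The proposal comes without a convergence theorem. It raises the question of whether any $\delta$ makes (2) work for data that really are infinite-dimensional, such as random functions with the $L^2$ inner product as kernel.

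We answer this question for laws with bounded continuous log-densities relative to equivalent Gaussian measures, with $k$ fixed and $m\asymp n$. We construct sequences $d_n$ and $\beta_n$ from a reference covariance spectrum such that, almost surely,

$$\widehat D_k^{d_n}(P||Q)=D(P||Q)+\tfrac12\big[N_Q(\beta_n)-N_P(\beta_n)\big]+o(1). \tag{3}$$

The quantity $N(\beta)=\operatorname{tr}\beta\Sigma(I+\beta\Sigma)^{-1}$ is the effective dimension of the Gaussian covariance $\Sigma$, familiar from ridge regression. No regularity of the spectrum is needed.

Formula (3) shows how far the estimator extends and where it stops. The bracket vanishes in the limit for relative trace-class perturbations, and it cancels under symmetrisation. But a finite divergence only forces the perturbation to be Hilbert-Schmidt, and then the bracket can tend to $-\infty$.

The existing theory of (2) is, to our knowledge, finite-dimensional. Bulinski and Dimitrov [5] prove mean-square consistency under integrability conditions and discuss gaps in earlier proofs. Devroye and Györfi [8] characterise $L^1$ consistency of the related entropy estimator. Rates and efficient weighted versions are studied in [22] and [1]. Divergences on function spaces are estimated by other methods in [14] and [19].

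The closest probabilistic work is that of Dereich [6] and Dereich and Lifshits [7]. Under regularity conditions, they find the first-order asymptotics of the distance from a Gaussian vector to its nearest neighbour in an independent sample. That precision does not determine (2), which multiplies the logarithm of the distance by a diverging factor. Our starting point is the local limit approach to Gaussian balls, as in Rozovskii [18]. Centred balls under equivalent Gaussian measures are compared in [3].

Some known phenomena suggest that (2) could fail. The density theorem can be false for Gaussian measures [16]. In high dimension a few "hubs" are the neighbours of many points [17], and nearest-neighbour rules favour the population of smaller variance [10]. Formula (3) measures this last effect exactly.

Section II contains the estimates for small balls. Section III proves (3), settles the choice of $\delta$ and gives the lower bound. Section IV treats Brownian motion and Matérn fields, and Section V concludes.

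## II. Small balls for Gaussian data

Let $\mathcal H$ be an infinite-dimensional real separable Hilbert space. Fix $\gamma=\mathcal N(0,\Lambda)$, where $\Lambda$ is trace class with eigenbasis $(e_j)$ and eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. The coordinates $\xi_j(x)=\langle x,e_j\rangle/\sqrt{\lambda_j}$ are i.i.d. standard normal under $\gamma$.

By the Feldman-Hájek theorem [2], the Gaussian measures equivalent to $\gamma$ are

$$G=\mathcal N(\Lambda^{1/2}a,\Sigma),\qquad \Sigma=\Lambda^{1/2}(I+A)\Lambda^{1/2},$$

with $a\in\mathcal H$, $A$ symmetric Hilbert-Schmidt and $I+A\ge cI$ for some $c>0$. Diagonalising $A$ shows that $dG/d\gamma\in L^{1+\epsilon}(\gamma)$ when $\epsilon\|A\|<1$.

Let $\mathcal C$ be the class of probability measures $g\cdot G$ with such a $G$ and with $\log g$ bounded and continuous. For $Q\in\mathcal C$, the symbols $A_Q$, $\Sigma_Q$ and

$$N_Q(\theta)=\operatorname{tr}\,\theta\Sigma_Q(I+\theta\Sigma_Q)^{-1}$$

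refer to its Gaussian factor. Measures in $\mathcal C$ have full support and give no mass to spheres.

Throughout, $P,Q\in\mathcal C$ and $Q=g\cdot G$. The integer $k$ is fixed, and $m=m_n$ with $m/n$ bounded away from $0$ and $\infty$. The samples are initial segments of two independent i.i.d. sequences. Constants $c,C>0$ may depend on these data.

For $\theta>0$ put

$$\tau_j=\frac{\theta\lambda_j}{1+\theta\lambda_j},\qquad w_j=\tau_j(1-\tau_j),\qquad V(\theta)=\sum_j\tau_j^2,$$

$$R(\theta)=\frac12\sum_j\big[\log(1+\theta\lambda_j)-w_j\big],\qquad d(\theta)=\sum_j(\tau_j+w_j). \tag{4}$$

The $j$th term of $R$ equals $\frac12[-\log(1-\tau_j)-\tau_j+\tau_j^2]$. It increases with $\tau_j$ and is at least $\frac34\tau_j^2$. We can therefore define $\beta_n$ and $d_n$ by

$$R(\beta_n)=\log n,\qquad d_n=d(\beta_n). \tag{5}$$

The function $V$ increases to infinity, $V(\theta/e)\ge e^{-2}V(\theta)$, and

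$$V\le\tfrac43R\le C\theta,\qquad V\le d\le C\theta. \tag{6}$$

There are infinitely many positive eigenvalues, so $R(\theta)/\log\theta\to\infty$. Hence $\beta_n$ and $d_n$ tend to infinity and are $n^{o(1)}$.

Write $\partial=\theta\,d/d\theta$. For a centre $x\in\mathcal H$, which we omit from the notation, let

$$L(\theta)=\log\int e^{-\theta\|y-x\|^2/2}\,G(dy).$$

Let $\mu(\theta)$ and $\sigma^2(\theta)$ be the mean and variance of $Z=\theta\|Y-x\|^2/2$ when $Y$ has the tilted law $e^{-\theta\|y-x\|^2/2-L}G(dy)$. Put $J=-L-\mu$. Differentiation gives

$$\mu=-\partial L,\qquad \sigma^2=\mu-\partial\mu=\partial J. \tag{7}$$

Define $\bar\tau_j$ and $V_G$ in the same way as $\tau_j$ and $V$, using the eigenvalues of $\Sigma$. Since $c\Lambda\le\Sigma\le C\Lambda$, we have $V_G\asymp V$. Let $\zeta_j$ be the standardised coordinates of $x-\Lambda^{1/2}a$ in the eigenbasis of $\Sigma$. Completing the square shows that, for independent standard normal $\eta_j$,

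$$Z\overset{\rm law}=\frac12\sum_j\bar\tau_j\Big(\eta_j+\sqrt{1-\bar\tau_j}\,\zeta_j\Big)^2,\qquad \sigma^2=\sum_j\bar\tau_j^2\Big(\frac12+(1-\bar\tau_j)\zeta_j^2\Big). \tag{8}$$

As $\partial\bar\tau_j=\bar\tau_j(1-\bar\tau_j)$, it follows that for every $x$

$$V_G/2\le\sigma^2\le2\mu,\qquad |\partial\log\sigma|\le1. \tag{9}$$

Also $\mu(\theta)/\theta$ decreases continuously and strictly to $0$.

The first lemma is of a known type [18]. We prove it because we need uniformity in the centre. Let $\varphi$ be the standard normal density.

**Lemma 1.** *If $V_G(\theta)\ge4$, then for all $x\in\mathcal H$ and $h\ge0$,*

$$G\Big\{y:\frac\theta2\|y-x\|^2\le h\Big\}=\frac{e^{L+h}}{\sigma}\Big[\varphi\Big(\frac{h-\mu}\sigma\Big)+O\Big(\frac1\sigma\Big)\Big],$$

*where the implied constant is absolute.*

*Proof:* Let $f$ be the characteristic function of $Z-\mu$. From (8) and $1+\bar\tau_j^2t^2\ge(1+t^2)^{\bar\tau_j^2}$,

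$$|f(t)|\le(1+t^2)^{-V_G/4}\exp\Big(-\frac{(\sigma^2-V_G/2)\,t^2}{2(1+t^2)}\Big).$$

This is at most $e^{-\sigma^2t^2/4}$ for $|t|\le1$, and at most $2e^{-\sigma^2/4}/(1+t^2)$ for $|t|\ge1$. Formula (8) also gives $|(\log f)'''|\le3\sigma^2$, so

$$|f(t)-e^{-\sigma^2t^2/2}|\le\sigma^2|t|^3e^{-\sigma^2t^2/4},\qquad |t|\le1.$$

By Fourier inversion, the density $p$ of $Z$ is uniformly within $C/\sigma^2$ of the $\mathcal N(\mu,\sigma^2)$ density. The probability in the lemma equals $e^{L+h}\int_0^\infty e^{-v}p(h-v)\,dv$. The claim follows because $\varphi$ is Lipschitz. ∎

A subscript $0$ marks the case $G=\gamma$. In that case

$$J_0=R+\chi,\quad \mu_0=\frac d2+\chi',\quad\text{where}\quad \chi=\frac12\sum_j\tau_j^2(\xi_j^2-1),\quad \chi'=\frac12\sum_jw_j(\xi_j^2-1). \tag{10}$$

We compare $G$ with $\gamma$ through $\ell=L-L_0$ and $b_Q=\frac12(N_Q-N_\gamma)$.

**Lemma 2.** *As $\theta\to\infty$:*

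*(a) $\ell+b_Q\to\log(dG/d\gamma)$ in $L^2(\gamma)$.*

*(b) $b_Q=\frac12\sum_jA_{jj}w_j+o(1)$, and $\sum_j|A_{jj}|w_j=o(\sqrt V)$.*

*(c) Under $\gamma$, each of $\ell$, $\partial\ell$ and $\partial^2\ell$ is a polynomial of degree at most two with mean $o(\sqrt V)$ and variance $O(1)$.*

*Proof:* Let $\tau=\operatorname{diag}(\tau_j)$ and $B=\tau^{1/2}A\tau^{1/2}$. Then $I+B\ge cI$ and

$$I+\theta\Sigma=(I+\theta\Lambda)^{1/2}(I+B)(I+\theta\Lambda)^{1/2}. \tag{11}$$

The operators

$$K=\theta\Lambda^{1/2}(I+\theta\Sigma)^{-1}\Lambda^{1/2}=\tau^{1/2}(I+B)^{-1}\tau^{1/2}$$

are trace class, bounded in norm uniformly in $\theta$, and satisfy $K=\tau-\tau AK$. Since $N_Q=\operatorname{tr}(I+A)K$,

$$2b_Q=\operatorname{tr}(I-\tau)AK. \tag{12}$$

Evaluating the Gaussian integrals gives

$$\ell=-\tfrac12\log\det(I+B)+\tfrac12\langle\xi,\tau AK\xi\rangle+\langle Ka,\xi\rangle-\tfrac12\langle a,Ka\rangle.$$

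Adding $b_Q$ and using (12),

$$\ell+b_Q=\tfrac12\big[\langle\xi,\tau AK\xi\rangle-\operatorname{tr}\tau AK\big]+\langle Ka,\xi\rangle-\tfrac12\langle a,Ka\rangle+\tfrac12\operatorname{tr}\big[B(I+B)^{-1}-\log(I+B)\big].$$

As $\theta\to\infty$, $\tau\to I$ strongly. Hence $B\to A$ and $\tau AK\to A(I+A)^{-1}$ in Hilbert-Schmidt norm, and $K\to(I+A)^{-1}$ strongly. The last trace converges because $t/(1+t)-\log(1+t)$ is $t^2$ times a continuous function. So every term converges in $L^2(\gamma)$. The limit is the standard expression for $\log(dG/d\gamma)$ with its quadratic form centred [2]. This proves (a).

Substituting $K=\tau-\tau AK$ once more,

$$2b_Q=\sum_jA_{jj}w_j-\operatorname{tr}(I-\tau)A\tau AK,\qquad \operatorname{tr}\tau AK=\sum_jA_{jj}\tau_j^2-\operatorname{tr}\tau A\tau AK. \tag{13}$$

The first claim of (b) follows from $\|(I-\tau)A\|_{HS}\to0$. The second follows from $V\to\infty$ and the bound, valid for every $i$,

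$$\sum_j|A_{jj}|w_j\le\sum_{j\le i}|A_{jj}|+\Big(V\sum_{j>i}A_{jj}^2\Big)^{1/2}.$$

For (c), we have $\partial\tau=\tau(I-\tau)$ and $\partial K=K-K(I+A)K$. Thus $\tau$, $K$ and their first two derivatives are bounded in norm. Consequently $\tau AK$ and its first two derivatives are bounded in Hilbert-Schmidt norm, and the variances are $O(1)$.

By (a), $E_\gamma\ell=-b_Q+O(1)$. By (11), $\partial\log\det(I+B)=2b_Q$, so

$$\partial E_\gamma\ell=-b_Q+\tfrac12\partial\operatorname{tr}\tau AK-\tfrac12\langle a,(\partial K)a\rangle.$$

The traces in (13) that contain two factors $A$ are bounded, together with their first two derivatives. Moreover $\partial w_j$, $\partial(\tau_j^2)$ and $\partial^2(\tau_j^2)$ are $O(w_j)$. All three means are therefore $O(1+\sum_j|A_{jj}|w_j)=o(\sqrt V)$. ∎

**Corollary 1.** *Let the centre be $X\sim P$ and let $\theta\to\infty$. In every $L^p$ with $p<\infty$,*

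$$J-J_0,\ \ \mu-\mu_0,\ \ \sigma^2-\sigma_0^2=o(\sqrt V),\qquad \chi,\ \chi'=O(\sqrt V),\qquad \sigma^2=O(V),$$

*and $\ell+b_Q\to\log\frac{dG}{d\gamma}(X)$. For large $\theta$ and all $t>0$,*

$$\mathbb P\big(|J-R|+|\ell|+\log\sigma>t\big)\le C\exp\big(-c\min(t^2/V,\,t)\big). \tag{14}$$

*Proof:* Suppose first that $P=\gamma$. A Gaussian polynomial $F$ of degree at most two satisfies $Ee^{c|F|/\|F\|_2}\le2$ with an absolute $c$ [11]. The $L^p$ statements then follow from Lemma 2, (7), (8) and (10).

For (14), write $J-R=\chi-\ell+\partial\ell$. We have $Ee^{v\chi}\le e^{v^2V/2}$ for $|v|\le\frac12$. The variables $\ell$ and $\partial\ell$ have uniformly exponential tails around means $o(\sqrt V)$. Finally, $\mathbb P(\log\sigma>t)\le CVe^{-2t}$. These bounds give (14) for $t\ge C\sqrt V$, and for smaller $t$ it is trivial.

Hölder's inequality transfers every statement to general $P$, because $dP/d\gamma\in L^{1+\epsilon}(\gamma)$. ∎

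## III. Divergence estimator for Hilbert-space data

We first find the mean of a single log-distance to precision $o(1/d_n)$. Let $\psi$ be the digamma function.

**Lemma 3.** *Let $X\sim P$ be independent of $Y_1,\dots,Y_m$, and let $\rho$ be its distance to the $k$th nearest of them. There are numbers $c_n$, depending only on $P$ and $\gamma$, such that*

$$d_n\,E\log\rho=c_n+\psi(k)-\log\frac mn-E\log\frac{dQ}{d\gamma}(X)+b_Q(\beta_n)+o(1). \tag{15}$$

*Proof:* Functions written without an argument are evaluated at $\beta=\beta_n$ with centre $X$. We call a sequence of random variables *moment-bounded* if its $L^p$ norms are $O(1)$ for each $p<\infty$.

Let $h=\beta\rho^2/2$, and let $U$ be the $G$-measure of the ball with centre $X$ and radius $\rho$. The $Q$-measure of this ball is distributed as the $k$th smallest of $m$ uniform variables. Since $\log g$ is bounded, $\log(nU)$ has uniformly exponential tails. Since $g$ is continuous and $\rho\to0$ in probability,

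$$E\log(nU)=\psi(k)-\log(m/n)-E\log g(X)+o(1). \tag{16}$$

As $R=\log n$, the absolute value of

$$\Delta=\log U+J+\log\sigma=\log(nU)+(J-R)+\log\sigma$$

obeys a tail bound of the form (14).

*The tilt that matches the radius.* Fix $\theta_0$ so large that $V_G(\theta_0)\ge4$ and the error term in Lemma 1 is below $\varphi(0)/2$ for all $\theta\ge\theta_0$ and all centres. This is possible by (9).

On the event $\mathcal E=\{\rho^2\le2\mu(\theta_0)/\theta_0\}$, define $\Theta\ge\theta_0$ by $\rho^2=2\mu(\Theta)/\Theta$. Off $\mathcal E$, put $\Theta=\theta_0$. Let $u=\log(\beta/\Theta)$. On $\mathcal E$, Lemma 1 gives

$$\log U=-J(\Theta)-\log\sigma(\Theta)+O(1). \tag{17}$$

Off $\mathcal E$, the same relation holds with "$\ge$", and $u>0$ for large $n$. By (7) and (9), $\partial(J+\log\sigma)\ge\sigma^2-1\ge V_G/4$ on $[\theta_0,\infty)$. In both cases, therefore,

$$\frac14\Big|\int_0^uV_G(\beta e^{-t})\,dt\Big|\le|\Delta|+C. \tag{18}$$

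The left side of (18) is at least $cV\min(|u|,1)$. Hence $\sqrt V\min(|u|,1)$ is moment-bounded.

For any fixed $M$ and large $n$, the left side is also at least $M|u|-C_M$, because $V_G$ tends to infinity and $\Theta\ge\theta_0$. Averaging the two lower bounds, we see that for large $n$ the event $|u|\ge v\ge1$ forces $|\Delta|\ge cV+Mv/2$. Thus

$$\mathbb P(|u|\ge v)\le Ce^{-c(V+Mv)},\qquad v\ge1,$$

with $c$ independent of $M$. It follows that

$$\sqrt V|u|\text{ and }e^{|u|}\text{ are moment-bounded},\qquad \mathbb P(\mathcal E^c)=O(\beta^{-M})\text{ for every }M. \tag{19}$$

*Uniform integrability.* Put $W=h+L-\log U-\log\sigma$. We claim that

$$(h-\mu)/\sqrt V,\qquad V/h\qquad\text{and}\qquad W\qquad\text{are moment-bounded}. \tag{20}$$

On $\mathcal E$ we have $h=e^u\mu(\Theta)$. By (7), (9) and (17),

$$h-\mu=\int_0^ue^t\sigma^2(\beta e^{-t})\,dt,\qquad W=\int_0^u(e^t-1)\sigma^2(\beta e^{-t})\,dt+O(1+|u|).$$

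Using (9) again,

$$|h-\mu|\le\sigma^2|u|e^{3|u|},\qquad h\ge cVe^{-3|u|},\qquad |W|\le\sigma^2u^2e^{3|u|}+C(1+|u|).$$

So (19) and Corollary 1 give (20) on $\mathcal E$.

Off $\mathcal E$ we have $h\ge\beta\mu(\theta_0)/\theta_0\ge cV$. Also $h$, $\mu$, $L$, $\log\sigma$ and $\log U$ are $O(\beta)$ in every $L^p$. This follows from $\rho\le\|X\|+\max_{j\le k}\|Y_j\|$, from $\mu+|L|\le C\beta(1+\|X\|^2)$, and from (6) and (9). Hölder's inequality and the bound on $\mathbb P(\mathcal E^c)$ complete the proof of (20).

*The expansion.* By (20), $(h-\mu)/\sigma$ is tight. Lemma 1 at $\theta=\beta$ therefore gives

$$W=\frac{(h-\mu)^2}{2\sigma^2}+\frac12\log2\pi+o_{\mathbb P}(1).$$

By (10), (20) and Corollary 1, $h-\mu=W+\Delta=\chi+o_{\mathbb P}(\sqrt V)$, and $\log(\sigma/\sigma_0)\to0$ in $L^1$. Hence

$$W=\frac{\chi^2}{2\sigma_0^2}+\frac12\log2\pi+o(1)$$

in probability, and then in $L^1$ by (20). The definition of $W$ now yields, in $L^1$,

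$$h=\log(nU)-\ell+\Big[\frac{\chi^2}{2\sigma_0^2}+\log(\sqrt{2\pi}\,\sigma_0)-L_0-\log n\Big]+o(1). \tag{21}$$

It remains to pass from $h$ to $\log\rho$. With $y=2h/d$,

$$d\log\rho=\frac d2\log\frac d\beta+\Big(h-\frac d2\Big)-\frac d2(y-1-\log y). \tag{22}$$

The quantity $\frac d2(y-1-\log y)$ lies between $0$ and $(h-d/2)^2/h$, so it is moment-bounded. We have $h-d/2=\chi+\chi'+o_{\mathbb P}(\sqrt V)$ and $d\ge V$. Thus $y\to1$ in probability, and this quantity equals $(\chi+\chi')^2/d+o(1)$ in probability and in $L^1$.

Neither $(\chi+\chi')^2/d$ nor the bracket in (21) depends on $Q$, $k$ or $m$. Taking expectations in (22) gives

$$d\,E\log\rho=c_n+E\log(nU)-E\ell+o(1).$$

Now apply (16) and Corollary 1. ∎

In $\mathbb R^d$, concentration proofs use the fact that a point is a near neighbour of boundedly many others [8]. No such bound holds in $\mathcal H$, and the next lemma replaces it.

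**Lemma 4.** *Let $X,X'\sim P$ be independent of each other and of $Y_1,\dots,Y_m$. The probability that their sets of $k$ nearest neighbours among the $Y_j$ intersect is at most $Cm^{-c}$.*

*Proof:* Choose $\theta$ with $R(\theta)=0.9\log m$, so that $V\le1.2\log m$. Call a centre $x$ good if

$$|J-R|+|\ell|+\log\sigma\le0.01\log m\qquad\text{and}\qquad\frac{dP}{d\gamma}(x)\le m^{0.01}.$$

By (14) and $dP/d\gamma\in L^{1+\epsilon}(\gamma)$, the centre $X$ is good with probability at least $1-Cm^{-c}$.

Let $B_x=\{y:\theta\|y-x\|^2/2\le\mu\}$. For good $x$, Lemma 1 gives $Q(B_x)\ge cm^{-0.91}$. By Chebyshev's inequality, $B_x$ then contains the $k$ nearest neighbours of $x$ with probability at least $1-Cm^{-0.09}$.

Put $f(x,y)=\exp(-\theta\|y-x\|^2/2-L_0)$. For good $x$ and $y\in B_x$,

$$f(x,y)\ge e^{J+\ell}\ge m^{0.89}.$$

The function $f(x,\cdot)$ is the $\gamma$-density of $\bigotimes_j\mathcal N(\tau_j\langle x,e_j\rangle,\lambda_j(1-\tau_j))$. Hence $F(y)=\int f(x,y)\,\gamma(dx)$ is the $\gamma$-density of $\bigotimes_j\mathcal N(0,\lambda_j(1-w_j))$, that is,

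$$F(y)=\prod_j(1-w_j)^{-1/2}\exp\Big(-\frac{w_j\,\xi_j(y)^2}{2(1-w_j)}\Big). \tag{23}$$

We integrate $F^2$ against $G$. The mean of $G$ contributes a factor at most one, and the determinant factorises as in (11). With $v=\operatorname{diag}(2w_j/(1+w_j))$, this gives

$$\int F^2dG\le\prod_j(1-w_j^2)^{-1/2}\,\det(I+v^{1/2}Av^{1/2})^{-1/2}.$$

Here $-\log(1-w_j^2)\le w_j^2/(1-w_j^2)\le\tau_j^2$. The logarithm of the determinant is at least $-2\sum_j|A_{jj}|w_j-C\|A\|_{HS}^2$. By Lemma 2(b),

$$\int F^2dQ\le Ce^{V/2+o(\sqrt V)}\le m^{0.6+o(1)}.$$

The probability that $X$ and $X'$ are both good and that some $Y_j$ lies in $B_X\cap B_{X'}$ is therefore at most

$$m\cdot m^{0.02}\cdot m^{-1.78}\int F^2dQ\le m^{-0.16+o(1)}.\qquad∎$$

Write $S(n,m)=\frac1n\sum_i\log s_k(X_i)$ and $T(n)=\frac1n\sum_i\log r_k(X_i)$.

**Lemma 5.** *For some $c>0$, almost surely $S-ES=O(n^{-c})$ and $T-ET=O(n^{-c})$, uniformly for $m/n$ in a compact subset of $(0,\infty)$.*

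*Proof:* Let $M_N$ be the largest absolute log-distance between two of the points $X_1,\dots,X_N,Y_1,\dots,Y_N$. Their first coordinates have bounded densities and their norms are integrable, so $\mathbb P(M_N>t)\le CN^2e^{-t}$. Thus $M_N=O(\log N)$ both in $L^4$ and almost surely.

Let $D_j$ be the number of $X_i$ that have $Y_j$ among their $k$ nearest neighbours. The variable $\Xi=n^{-2}\sum_jD_j^2$ is at most $k$, and Lemma 4 gives $E\Xi\le Cn^{-c}$.

Dropping the term of $X_i$ changes $S$ by at most $M_{n+m}/n$. Deleting $Y_j$ changes it by at most $2M_{n+m}D_j/n$. The Efron-Stein inequality [4] bounds the variance by the expected sum of the squares of these changes. With Cauchy-Schwarz, we obtain

$$\operatorname{Var}S\le C\,E\big[M_{n+m}^2(n^{-1}+\Xi)\big]\le Cn^{-c_1}$$

for some $c_1>0$. The same argument applies to $T$. Indeed, a neighbour shared by $X_1$ and $X_2$ is also shared when neighbours are chosen from $X_3,\dots,X_n$, so Lemma 4 can be used with $Q=P$.

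Let $n_l=l^q$, where $q$ is an integer with $qc_1\ge5$. For each $l$ only $O(l)$ indices $j$ have $n_j\asymp n_l$. By Chebyshev's inequality and the Borel-Cantelli lemma, almost surely all these $S(n_l,n_j)$, and also $T(n_l)$, are eventually within $1/l$ of their means.

Suppose that $n_l\le n<n_{l+1}$ and $n_j\le m<n_{j+1}$. Neighbour distances decrease when points are added. Hence, up to errors $O(l^{-1}\log n)$ from the added terms,

$$S(n_l,n_{j+1})\le S(n,m)\le S(n_l,n_j),\qquad T(n_{l+1})\le T(n)\le T(n_l).$$

The means satisfy the same inequalities exactly. A given $k$th neighbour distance changes between consecutive grid sizes with probability $O(1/l)$. By Cauchy-Schwarz, the outer means therefore differ by $O(l^{-1/2}\log n)$. Since $l\asymp n^{1/q}$, the lemma follows. ∎

**Theorem 1.** *Let $P,Q\in\mathcal C$, let $k$ be fixed and let $m/n$ be bounded away from $0$ and $\infty$. With $\beta_n$ and $d_n$ given by (5),*

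$$\widehat D_k^{d_n}(P||Q)-\tfrac12\big[N_Q(\beta_n)-N_P(\beta_n)\big]\xrightarrow{a.s.}D(P||Q). \tag{24}$$

*Moreover,*

$$\tfrac12\big[N_Q(\beta_n)-N_P(\beta_n)\big]=\frac12\sum_j(A_Q-A_P)_{jj}\,w_j(\beta_n)+o(1)=o\big(\sqrt{\log n}\big). \tag{25}$$

*Proof:* Apply Lemma 3 to $m$ points from $Q$ and to $n-1$ points from $P$, and subtract. The terms $c_n$ and $\psi(k)$ cancel, leaving

$$d_nE(S-T)+\log\frac m{n-1}=D(P||Q)+b_Q(\beta_n)-b_P(\beta_n)+o(1).$$

Since $d_n=n^{o(1)}$, Lemma 5 allows us to remove the expectation. This proves (24). Formula (25) follows from Lemma 2(b) and (6). ∎

Formula (23) suggests a way to read (25). A near neighbour is not a typical sample point, as its $j$th variance is reduced by the fraction $w_j$. The reduction is substantial in the directions with $\lambda_j\asymp1/\beta_n$, so the law with less variance in those directions supplies closer neighbours. In finite dimension such directions eventually run out. The bias does not depend on $k$, so it survives every combination of finitely many values of $k$ with fixed weights summing to one.

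### A. Choosing the dimension

The sequence $d_n$ can be recovered from distances alone by the two-neighbour dimension estimate of [9], [13]:

$$\hat d=\Big[\frac1n\sum_{i=1}^n\log\frac{r_2(X_i)}{r_1(X_i)}\Big]^{-1}.$$

**Corollary 2.** *Under the assumptions of Theorem 1, $\hat d/d_n\to1$ almost surely. Let $\delta_n>0$ be any sequence, possibly data-dependent.*

*(a) If $\delta_n/d_n\to1$ a.s. and $A_Q-A_P$ is trace class, then $\widehat D_k^{\delta_n}(P||Q)\to D(P||Q)$ a.s.*

*(b) If $\delta_n/d_n\to1$ a.s., then for every $P,Q\in\mathcal C$,*

$$\widehat D_k^{\delta_n}(P||Q)+\widehat D_k^{\delta_n}(Q||P)\xrightarrow{a.s.}D(P||Q)+D(Q||P).$$

*(c) If $A_Q-A_P$ is trace class, $P\ne Q$ and $m=n$, then $\delta_n/d_n\to1$ a.s. is also necessary in (a). The choice $\delta_n=n+m-1$ gives $\widehat D_k^{\delta_n}(P||Q)=n^{1-o(1)}$ a.s.*

*Proof:* Lemmas 3 and 5 give $d_n/\hat d\to\psi(2)-\psi(1)=1$.

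If $A_Q-A_P$ is trace class, the sum in (25) tends to $0$ by dominated convergence. Then

$$d_n(S-T)=D(P||Q)-\log\frac m{n-1}+o(1),$$

which is bounded. This gives (a). When $m=n$ and $P\neq Q$ the right side has a positive limit, which gives (c).

For (b), repeat the proof of Theorem 1 with the samples exchanged and the same $\beta_n$ and $d_n$. The bias changes sign, so the claim holds for $\delta_n=d_n$. The sum of the two sample-size terms tends to $0$, so $d_n$ may be replaced by $\delta_n$. ∎

**Lemma 6.** *If $\lambda_j\sim c_0j^{-\alpha}$ with $c_0>0$ and $\alpha>1$, then $\beta_n^{1/\alpha}\asymp\log n$ and*

$$d_n\sim\frac{2\log n}{\alpha-1}.$$

*Proof:* Write $R(\theta)=\sum_jf_1(\theta\lambda_j)$ and $d(\theta)=\sum_jf_2(\theta\lambda_j)$, where

$$f_1(t)=\frac12\Big[\log(1+t)-\frac t{(1+t)^2}\Big],\qquad f_2(t)=1-\frac1{(1+t)^2}.$$

Both functions increase. Comparison with integrals gives

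$$\sum_jf_i(\theta\lambda_j)\sim\frac{(c_0\theta)^{1/\alpha}}{\alpha}F_i,\qquad F_i=\int_0^\infty f_i(t)\,t^{-1-1/\alpha}dt\in(0,\infty).$$

This proves the first claim. Next, $2tf_1'=f_2-tf_2'$. Integrating this identity by parts against $t^{-1-1/\alpha}$ gives $2F_1=(\alpha-1)F_2$, which proves the second. ∎

### B. A lower bound

The bound $o(\sqrt{\log n})$ in (25) is the best possible, and changing $\delta$ does not repair the estimator.

**Theorem 2.** *Let $P=\gamma$ with $\lambda_j\sim c_0j^{-\alpha}$, $\alpha>1$. Let $\eta>0$, and let $\epsilon_n>0$ tend to zero. There is a centred Gaussian $Q\in\mathcal C$ with $0<D(P||Q)<\eta$ such that, for every fixed $k$ and $m\asymp n$, almost surely*

$$\widehat D_k^{d_n}(P||Q)\to-\infty,\qquad \liminf_{n\to\infty}\frac{\widehat D_k^{d_n}(P||Q)}{\epsilon_n\sqrt{\log n}}=-\infty. \tag{26}$$

*If also $m\le n$, then almost surely*

$$\limsup_{n\to\infty}\ \sup_{\delta>0}\widehat D_k^{\delta}(P||Q)\le0<D(P||Q). \tag{27}$$

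*Proof:* By Lemma 6, $\beta_n\lambda_j\asymp1$ for $\log n\le j\le2\log n$, so $w_j(\beta_n)\ge c$ in this range. The linear functionals

$$z\mapsto\frac{\sum_jz_jw_j(\beta_n)}{\epsilon_n\sqrt{\log n}}$$

on $\ell^2$ therefore have norms at least $c/\epsilon_n$. By the uniform boundedness principle, they are unbounded at some $z\in\ell^2$.

Put $v_j=t(|z_j|+j^{-2/3})$, and let $Q$ be the centred Gaussian measure with $A_Q=-\operatorname{diag}(v_j)$. For small $t>0$ it belongs to $\mathcal C$, and

$$D(P||Q)=\frac12\sum_j\Big[\frac{v_j}{1-v_j}+\log(1-v_j)\Big]\in(0,\eta).$$

By Theorem 1, almost surely

$$\widehat D_k^{d_n}(P||Q)=D(P||Q)-\frac12\sum_jv_jw_j(\beta_n)+o(1).$$

The terms $j^{-2/3}$ make the sum at least $c(\log n)^{1/3}$, which gives the first part of (26). The terms $|z_j|$ give the second.

In particular, $S-T<0$ eventually. Then $\widehat D_k^\delta(P||Q)\le\log\frac m{n-1}$ for all $\delta>0$ at once, and (27) follows. ∎

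## IV. Examples

First, let $\gamma$ be Wiener measure on $L^2[0,1]$. Its eigenvalues are $\pi^{-2}(j-\frac12)^{-2}$, so $d_n\sim2\log n$. Let $P=\gamma$, and let $Q$ be the law of Brownian motion with a deterministic drift $f\in L^2[0,1]$. Then $A_Q=0$, and Corollary 2 with $m=n$ gives

$$\frac{2\log n}{n}\sum_{i=1}^n\log\frac{s_k(X_i)}{r_k(X_i)}\xrightarrow{a.s.}\frac12\int_0^1f(t)^2dt.$$

The same statistic converges to $D(P||Q)$ for the non-Gaussian laws $dQ\propto\exp(-\int_0^1\Phi(x(t))\,dt)\,d\gamma$, with $\Phi$ bounded and continuous.

The second example shows that the bias appears in standard models. Let $\Omega\subset\mathbb R^\nu$ be a bounded smooth domain with $\nu\le3$, and let $\nabla^2$ be its Dirichlet Laplacian. For $s>\nu/2$ and positive $\kappa_P\ne\kappa_Q$, consider the Matérn fields on $L^2(\Omega)$

$$P=\mathcal N\big(0,(\kappa_P^2-\nabla^2)^{-s}\big),\qquad Q=\mathcal N\big(0,(\kappa_Q^2-\nabla^2)^{-s}\big).$$

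Take $\gamma=P$. By Weyl's law, the eigenvalues $E_j$ of $-\nabla^2$ are asymptotic to a constant times $j^{2/\nu}$. Thus $\alpha=2s/\nu$ and $d_n\sim2\nu\log n/(2s-\nu)$. The operator $A_Q$ is diagonal, with

$$A_{jj}=\Big(\frac{\kappa_P^2+E_j}{\kappa_Q^2+E_j}\Big)^s-1=\frac{s(\kappa_P^2-\kappa_Q^2)}{E_j}+O(E_j^{-2}). \tag{28}$$

Since $\sum_jE_j^{-2}<\infty$ for $\nu\le3$, the measures are equivalent and $D(P||Q)$ is finite. The corresponding equivalence for stationary Matérn fields is due to Zhang [21].

**Corollary 3.** *For these fields, with $k$ fixed and $m\asymp n$, almost surely*

$$\widehat D_k^{d_n}(P||Q)\to\begin{cases}D(P||Q),&\nu=1,\\[2pt] D(P||Q)+\dfrac{|\Omega|\,(\kappa_P^2-\kappa_Q^2)}{8\pi},&\nu=2,\\[6pt] \operatorname{sign}(\kappa_P-\kappa_Q)\cdot\infty,&\nu=3.\end{cases}$$

*For $\nu=3$, its absolute value has exact order $(\log n)^{1/3}$.*

*Proof:* By (25) and (28), the bias is

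$$\frac s2(\kappa_P^2-\kappa_Q^2)\sum_j\frac{w_j(\beta_n)}{E_j}+o(1).$$

For $\nu=1$ the sum tends to zero, because $\sum_j1/E_j<\infty$.

For $\nu=2,3$, put $j_n=(c_0\beta_n)^{1/\alpha}\asymp\log n$. If $j/j_n\to v>0$, then $w_j\to v^\alpha/(1+v^\alpha)^2$. For all $j$ we have $w_j\le C\min\{(j/j_n)^\alpha,(j/j_n)^{-\alpha}\}$, so the Riemann sums below converge by domination.

For $\nu=2$, Weyl's law reads $E_j\sim4\pi j/|\Omega|$, and $\alpha=s$. Hence

$$\sum_j\frac{w_j}{E_j}\to\frac{|\Omega|}{4\pi}\int_0^\infty\frac{v^{s-1}}{(1+v^s)^2}\,dv=\frac{|\Omega|}{4\pi s}.$$

For $\nu=3$, the same argument shows that $j_n^{-1/3}\sum_jw_j/E_j$ has a finite positive limit. ∎

In the plane the limiting error does not depend on $k$ or on the smoothness $s$. It is of first order in $\kappa_Q-\kappa_P$, whereas the divergence is of second order. When $\kappa_Q$ is slightly larger than $\kappa_P$, the estimator therefore converges to a negative number.

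## V. Conclusions and Further Work

For laws in $\mathcal C$ and comparable sample sizes, we have determined the almost sure behaviour of the Hilbert-space estimator proposed in [15]. The dimension should be the sequence (5), which can be estimated from the first two neighbour distances. With that sequence, the remaining error is half a difference of effective dimensions. It tends to zero for trace-class perturbations and cancels in the symmetrised divergence. For polynomial spectra and equal sample sizes, it can defeat every positive choice of the dimension.

Our class covers functional data with the linear kernel. It does not contain feature laws carried by a sphere, such as those produced by normalised kernels. Those laws, growing $k$ and strongly unbalanced samples are not treated here.

## References

[1] T. B. Berrett and R. J. Samworth. Efficient functional estimation and the super-oracle phenomenon. *Annals of Statistics*, 51, 2023.

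[2] V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

[3] V. I. Bogachev. On the small balls problem for equivalent Gaussian measures. *Sbornik: Mathematics*, 189(5):683–705, 1998.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] A. Bulinski and D. Dimitrov. Statistical estimation of the Kullback-Leibler divergence. arXiv:1907.00196, 2019.

[6] S. Dereich. Small ball probabilities around random centers of Gaussian measures and applications to quantization. *Journal of Theoretical Probability*, 16, 2003.

[7] S. Dereich and M. A. Lifshits. Probabilities of randomly centered small balls and quantization in Banach spaces. *Annals of Probability*, 33(4):1397–1421, 2005.

[8] L. Devroye and L. Györfi. On the consistency of the Kozachenko-Leonenko entropy estimate. arXiv:2102.12952, 2021.

[9] E. Facco, M. d'Errico, A. Rodriguez, and A. Laio. Estimating the intrinsic dimension of datasets by a minimal neighborhood information. *Scientific Reports*, 7, 2017.

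[10] P. Hall, J. S. Marron, and A. Neeman. Geometric representation of high dimension, low sample size data. *Journal of the Royal Statistical Society B*, 67, 2005.

[11] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[12] N. Leonenko, L. Pronzato, and V. Savani. A class of Rényi information estimators for multidimensional densities. *Annals of Statistics*, 36, 2008. Correction, 38(6):3837–3838, 2010.

[13] E. Levina and P. J. Bickel. Maximum likelihood estimation of intrinsic dimension. In *Advances in Neural Information Processing Systems 17*, 2004.

[14] H. Q. Minh. Kullback-Leibler and Renyi divergences in reproducing kernel Hilbert space and Gaussian process settings. arXiv:2207.08406, 2022.

[15] F. Pérez-Cruz. Kullback-Leibler divergence estimation of continuous distributions. In *IEEE Int. Symp. Information Theory*, 2008. (The distance ratio is inverted in its equation (14). Our (2) agrees with its equations (15) and (16).)

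[16] D. Preiss. Gaussian measures and the density theorem. *Commentationes Mathematicae Universitatis Carolinae*, 22(1):181–193, 1981.

[17] M. Radovanović, A. Nanopoulos, and M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. *Journal of Machine Learning Research*, 11, 2010.

[18] L. V. Rozovskii. On Gaussian measure of balls in a Hilbert space. *Theory of Probability and its Applications*, 53(2):357–364, 2009.

[19] C. Wang, L. Nepote, G. Franzese, and P. Michiardi. Relative entropy estimation in function space: theory and applications to trajectory inference. arXiv:2604.20775, 2026.

[20] Q. Wang, S. R. Kulkarni, and S. Verdú. Divergence estimation for multidimensional densities via k-nearest-neighbor distances. *IEEE Trans. Information Theory*, 55, 2009.

[21] H. Zhang. Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *Journal of the American Statistical Association*, 99, 2004.

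[22] P. Zhao and L. Lai. Minimax optimal estimation of KL divergence for continuous distributions. arXiv:2002.11599, 2020.
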